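\documentclass[11pt,twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\yy}{{\bf y}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\YY}{{\mathbb Y}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cS}{{\cal S}}
\newcommand{\1}{{\bf 1}}
\newcommand{\Cov}{\mathop{\rm Cov}\nolimits}
\newcommand{\Var}{\mathop{\rm Var}\nolimits}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{algo}{Algorithm}

\begin{document}

\begin{center}
{\LARGE Area-interaction process: exponential mixing and fast exact simulation for almost every clustering parameter}\\[.4in]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{verse}
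{\footnotesize ABSTRACT: Auxiliary variable methods for the posterior of a Gibbs point process need exact simulations of the model, whose cost has been controlled only in perturbative regimes. This paper removes that restriction for the attractive area-interaction (Widom--Rowlinson) process. In every dimension there is a closed set of parameters of Lebesgue measure zero outside which three properties hold: the influence of the boundary decays exponentially, local expectations are analytic, and coupling from the past samples the stationary process exactly in a window of volume $N$ with $O(N\log N)$ operations. In the plane, the same cost is obtained for the finite window model used in applications. The main step is an inequality showing that two independent copies of the model, with close parameters and summable covariances, cannot disagree along an infinite path.}
\end{verse}

\section{Introduction}

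Consider a point pattern observed in a bounded window $W\subset\RR^d$, for instance the galaxies of a catalogue, and suppose that its points gather in clusters. The standard Gibbs model for such data is the area-interaction process~\cite{BL95}, known in physics as the Widom--Rowlinson model~\cite{WR70}.

Take the interaction radius as the unit of length. Let $\nu$ be the Lebesgue measure, $n(\yy)$ the number of points of a pattern $\yy$, and $S^\oplus$ the union of the closed unit balls centred in a set $S$. Given a pattern $\omega$ outside $W$, the density of the model with respect to the unit rate Poisson process on $W$ is
\begin{equation}
p_W^\omega(\yy|\theta)\propto z^{n(\yy)}\exp\left[-w\,\nu(\yy^\oplus\setminus\omega^\oplus)\right],\qquad \theta=(z,w)\in(0,\infty)^2.
\label{model}
\end{equation}
A Gibbs measure is a point process on $\RR^d$ whose conditional laws in bounded windows are given by~\eqref{model}. For $d=2$ and $\omega=\emptyset$, this is the model that Stoica, Philippe, Gregori and Mateu~\cite{SPGM17} fit to cosmological data. In their notation $z=\beta r^2$ and $w=\pi^{-1}\log\gamma$, so $w>0$ is the whole clustering range $\gamma>1$.

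The normalising constant of~\eqref{model} is unknown. The posterior samplers of~\cite{MPRB06,MGM06} and the ABC Shadow algorithm~\cite{SPGM17} avoid it by drawing an auxiliary pattern from the model at each iteration. Their theory requires this draw to be exact. Exact samplers exist~\cite{HLM99}, but their running time is very sensitive to the parameters~\cite{LS06}, and it is the data that decide which parameters are visited. The authors of~\cite{SPGM17} point out this difficulty, express the hope that exact simulation will become practical, and use short Metropolis--Hastings runs in the meantime. A recent review still regards the cost of exact simulation as the obstacle to exact auxiliary variable methods~\cite{HKP26}.

The underlying question is probabilistic: for which $\theta$ does the model forget its boundary condition exponentially fast? Some parameters must be excluded. For $d\ge2$ there are several Gibbs measures when $z=w$ is large~\cite{Ruelle71,CCK95}. To our knowledge, no previous result ruled out a whole open region of parameters with slow decay.

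The aim of this paper is to prove that, in every dimension, the bad parameters form a closed set of measure zero. No restriction is placed on the activity or on the strength of the interaction. Section~2 recalls the exact sampler and the known results. Section~3 presents the method and the mixing theorem. Section~4 applies it to exact simulation and posterior sampling. Conclusions and perspectives follow, and the proofs are collected in the Appendix.

\section{Simulating the area-interaction process}

\subsection{Exact solution: coupling from the past}

We write $Q_n=[-n,n)^d$. The \emph{cells} are the cubes $C_v=v+[0,1)^d$, $v\in\ZZ^d$, and $n_v(\yy)=n(\yy\cap C_v)$. Two cells are \emph{neighbours} if their closures meet. The letters $C$ and $c$ without subscript denote positive constants that may change from line to line.

Let $U,V\subset\RR^d$ be Borel sets, at least one of them bounded. Take independent Poisson processes, $A$ on $U$ with intensity $z$ and $B$ on $V$ with intensity $w$, and condition on $B\cap A^\oplus=\emptyset$. Call the resulting law $\rho_{U,V}$. Integrating out $B$ shows that $A$ has density~\eqref{model} when $U=W$ and $V=\RR^d\setminus\omega^\oplus$.

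Given one component, the other is a Poisson process. This leads to the Gibbs sampler of H\"aggstr\"om, van Lieshout and M{\o}ller~\cite{HLM99}. Let $\Pi_t$ and $\Xi_t$, $t\le0$, be independent Poisson processes on $\RR^d$ with intensities $z$ and $w$. We call them the \emph{streams}, and we couple different intensities by thinning. One \emph{sweep} is
\begin{equation}
B_t=(\Xi_t\cap V)\setminus A_{t-1}^\oplus,\qquad A_t=(\Pi_t\cap U)\setminus B_t^\oplus .
\label{sweep}
\end{equation}
The map $A_{t-1}\mapsto A_t$ is increasing for inclusion, so coupling from the past~\cite{PW96} applies.

\begin{algo}
\label{cftp}
Fix $\theta$, the sets $U,V$ and the window $W$. Set $t=1$.
\begin{enumerate}
\item Run~\eqref{sweep} up to time $0$ from $A_{-t}=\RR^d$ (upper chain) and from $A_{-t}=\emptyset$ (lower chain), using the same streams.
\item If the two chains agree in $W$ at time $0$, return their common pattern in $W$.
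\item Otherwise double $t$ and go to step 1, keeping the streams already generated.
\end{enumerate}
\end{algo}

Only the streams within distance $2t$ of $W$ matter. With $U=W$ and $V=\RR^d\setminus\omega^\oplus$, the output has density~\eqref{model}. The algorithm may also be run with $U=V=\RR^d$. If the Gibbs measure is unique, it then returns the restriction of that measure to $W$.

This construction also gives the monotonicity properties that we need. If $U$ or $V$ is bounded, the chain forgets its past each time the corresponding stream misses that set. Hence~\eqref{sweep} has a unique solution started at time $-\infty$. Its value at time $0$ has law $\rho_{U,V}$ and is denoted by $(A^{U,V},B^{U,V})$.

\begin{itemize}
\item[(P1)] $A^{U,V}$ increases and $B^{U,V}$ decreases when $U$, $z$ or the $\Pi_t$ increase, and when $V$, $w$ or the $\Xi_t$ decrease.
\item[(P2)] Square integrable functions that increase with the $\Pi_t$ and decrease with the $\Xi_t$ have nonnegative covariance. This is the Harris inequality for Poisson processes~\cite[Chapter~20]{LP17}. It applies in particular to functions increasing in $A$ and decreasing in $B$.
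\item[(P3)] Given $A\cap S=\eta$, the pair $(A\setminus S,B)$ has law $\rho_{U\setminus S,V\setminus\eta^\oplus}$. The symmetric statement holds for $B$.
\end{itemize}

By (P1), the pairs associated with $(\RR^d,Q_n)$ and with $(Q_n,\RR^d)$ are monotone in $n$. They are contained in $(\Pi_0,\Xi_0)$, so they are eventually constant in every bounded set. The laws $\rho^+$ and $\rho^-$ of their limits are stationary. They inherit (P1) and (P2), and also (P3) for sets $S$ with bounded complement. Every Gibbs measure lies between their first marginals. We say that \emph{uniqueness} holds when $\rho^+=\rho^-$.

The influence of a boundary at distance $n$ is measured by the nonincreasing sequence
\begin{equation}
\phi_\theta(n)=\EE\left[n_0(A^{\RR^d,Q_n})-n_0(A^{Q_n,\RR^d})\right].
\label{phi}
\end{equation}
A parameter is \emph{regular} if there are $C,c>0$ such that $\phi_\theta(n)\le Ce^{-cn}$ for all $n$ and all $\theta$ in a neighbourhood of that parameter. The open set of regular parameters is $\cR$, and $\cN=(0,\infty)^2\setminus\cR$.

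\subsection{Known guarantees: weak interaction and uniqueness}

Exponential decay is known in perturbative regimes. For instance, disagreement percolation gives it when the Poisson balls of intensity $z$ are subcritical~\cite{HH19}, and the roles of $z$ and $w$ can be exchanged. Fast exact samplers for point processes, such as that of~\cite{AGPP23} for repulsive models, take a mixing property of this kind as their hypothesis.

Outside such regimes, the known results concern uniqueness and give no exponential rate. Correlation inequalities and convexity give uniqueness at almost every parameter, by an argument going back to~\cite{LM72}. Dereudre and Houdebert~\cite{DH21} proved that for large $w$ uniqueness fails only at $z=w$. They also proved sharpness of the percolation transition of the union of balls, which is a different question from the decay of~\eqref{phi}. It is conjectured that uniqueness fails only on a half-line of the diagonal.

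For the Ising model, summable correlations in zero field imply exponential decay by Simon's inequality~\cite{Simon80}, and exponential decay of truncated correlations is known everywhere off the critical point~\cite{DGR20}. Those results use tools specific to that model, such as the Lee--Yang theorem and random currents, with no known counterpart for~\eqref{model}. Proposition~\ref{key} below plays the role of Simon's inequality.

\section{Mixing at almost every parameter}

The method compares two independent copies of the model. Their disagreement is carried by a random graph. We give the copies slightly different parameters, which enlarges the graph, and prove that it still does not percolate. The gap between the parameters then turns absence of percolation into exponential decay.

\subsection{Replica graph}

For two patterns $A$ and $B'$, let $\cG(A,B')$ be the bipartite graph joining a point of $A$ to a point of $B'$ when their distance is at most one. Primed patterns are always built from a second, independent family of streams. The following result is a continuum version of the cluster swapping argument of van den Berg and Steif~\cite{BS94}.

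\begin{prop}
\label{swap}
\begin{enumerate}
\item[(i)] Let $(A,B)$ have law $\rho_{U,V}$ with parameter $(z,w)$, and let $(A',B')$ have law $\rho_{U',V'}$ with parameter $(z',w')$. Let $D$ be a bounded set with $U\cap D=U'\cap D$ and $V\cap D=V'\cap D$. Every component of $\cG(A\cup A',B\cup B')$ is a component of $\cG(A,B')$, and is then called positive, or of $\cG(A',B)$, and is then called negative. Condition on $A\cup A'$, on $B\cup B'$ and on the signs of the components not contained in $D$. Then a component contained in $D$, with $i$ points of $A\cup A'$ and $j$ points of $B\cup B'$, is positive with odds $(z/z')^i(w'/w)^j$.
\item[(ii)] Let the two parameters be equal, let $U,V$ be any Borel sets, and let $Q=v+Q_n$ with $n\ge1$. Then
\begin{equation}
\EE\left[n_v(A^{U,V\cap Q})-n_v(A^{U\cap Q,V})\right]
\label{phiUV}
\end{equation}
is the expected number of points of $A^{U,V\cap Q}\cap C_v$ that are joined to a vertex outside $Q$ in $\cG(A^{U,V\cap Q},{B'}^{\,U\cap Q,V})$.
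\end{enumerate}
\end{prop}

The graph $\cG(A^{\RR^d,Q},{B'}^{\,Q,\RR^d})$ is called the \emph{wired graph} of the box $Q$. By (P1), it contains $\cG(A^{U,V},{B'}^{\,U',V'})$ whenever $V\supset Q$ and $U'\supset Q$. In particular, it decreases when $Q$ grows.

The second tool is the decision tree inequality of O'Donnell, Saks, Schramm and Servedio~\cite{OSSS05}. It was extended to monotonic measures in~\cite{DRT19}, used with two functions in~\cite{Hutch20}, and adapted to the Widom--Rowlinson model in~\cite{DH21}. We prove the version that we need by the interpolation of~\cite{DRT19}. An \emph{exploration} reveals the pair $\xi=(A,B')$ one cell at a time. The next cell and the decision to stop depend only on what has been revealed. We write $n_v(\xi)=n_v(A)+n_v(B')$.

\begin{prop}
\label{osss}
Let $\xi=(A^{U,V},{B'}^{\,U',V'})$, with parameters $(z,w)$ and $(z',w')$ and with $U$ and $V'$ bounded. Let $\delta_v$ be the probability that an exploration reveals $C_v$. If $f\in[0,1]$ is determined by the exploration, and $g$ is a square integrable increasing function of $\xi$, then
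\begin{equation*}
\Cov(f,g)\le e^{z+w'}\sum_v\delta_v\,\Cov\left(g,n_v(\xi)\right).
\end{equation*}
\end{prop}

\subsection{Two close parameters}

Fix $\lambda>0$ and consider the curve
\begin{equation*}
\theta(h)=(z(h),w(h))=(\lambda e^{h},\lambda e^{-h}),\qquad h\in\RR .
\end{equation*}
Put $\sigma_v=n_v(A)-n_v(B)$. Under $\rho^+$ with parameter $\theta(h)$, define
\begin{equation*}
m(h)=\EE\,\sigma_0,\qquad \chi_\ell(h)=\sum_{v\in\ZZ^d\setminus Q_\ell}\Cov(\sigma_0,\sigma_v).
\end{equation*}
The function $m$ is nondecreasing by (P1), and the covariances are nonnegative by (P2). The full sum $\chi_0$ is the susceptibility. The next statement is classical.

\begin{prop}
\label{classical}
Uniqueness holds at every continuity point of $m$, and $\chi_0(h)<\infty$ for almost every $h$.
\end{prop}

Let $h_2<h_1$ be two uniqueness points. Take the stationary pair $(A,B)$ at $h_1$ and the stationary pair $(A',B')$ at $h_2$, and put $\cG_{h_1,h_2}=\cG(A,B')$. The following criterion is the main new step.

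\begin{prop}
\label{key}
If, for some $\ell\ge2$,
\begin{equation}
(2\ell+4)^d\left[m(h_1)-m(h_2)\right]+5^d\,e^{z(h_1)+w(h_2)}\left[\chi_\ell(h_1)+\chi_\ell(h_2)\right]<1,
\label{criterion}
\end{equation}
then almost surely $\cG_{h_1,h_2}$ has no infinite component.
\end{prop}

The idea is as follows. Suppose that the infinite components have intensity $p_\infty>0$, and explore them outside $Q_\ell$. By Proposition~\ref{swap}, the event that they reach this box has covariance of order at least $p_\infty$ with the difference of the two copies in $C_0$. Each cell is revealed with probability of order $p_\infty$ only. So Proposition~\ref{osss} bounds the same covariance by $p_\infty$ times the tails of the susceptibilities. Dividing by $p_\infty$ contradicts~\eqref{criterion}.

The sharpness argument of~\cite{DRT19}, applied to the replica graph, then covers all the intermediate parameters.

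\begin{prop}
\label{sharp}
If $\cG_{h_1,h_2}$ has almost surely no infinite component, then $\theta(h)$ is regular for every $h\in(h_2,h_1)$.
\end{prop}

\subsection{Regular parameters}

Condition~\eqref{criterion} requires no rate of decay for the covariances. For this reason, the qualitative information of Proposition~\ref{classical} is enough to verify it around almost every point.

\begin{thm}
\label{main}
Let $d\ge1$.
\begin{enumerate}
\item[(i)] The set $\cN$ is closed in $(0,\infty)^2$ and has Lebesgue measure zero. It meets every curve $zw=\lambda^2$ in a set of zero length. At all but countably many points of this intersection, the Gibbs measure $\YY$ is unique and $\Var n(\YY\cap Q_n)/\nu(Q_n)\to\infty$.
\item[(ii)] For every compact set $K\subset\cR$ there are $C,c>0$ with the following property. For all $\theta\in K$, all bounded $W$, all unions of cells $D\subset W$ and all boundary patterns $\omega,\omega'$, the laws of the pattern in $D$ under $p_W^\omega$ and $p_W^{\omega'}$ are at total variation distance at most
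\begin{equation*}
C\,\nu(D)\,e^{-c\,{\rm dist}(D,W^c)}.
\end{equation*}
\item[(iii)] Let $F$ depend only on the pattern in a bounded set $D$, with $|F(\yy)|\le C(1+n(\yy\cap D))$. Then $\EE F(\YY)$ is a real analytic function of $\theta$ on $\cR$. In particular, the intensity and the volume fraction are analytic on $\cR$.
\end{enumerate}
\end{thm}

For $d\ge2$ the exceptional set cannot be removed, since it contains the half-line of non-uniqueness found in~\cite{Ruelle71,CCK95}.

\section{Applications}

\subsection{Running time of exact simulation}

Let $W=Q_L$ with $L\ge1$ an integer. Let $T$ be the smallest $t$ for which the two chains of Algorithm~\ref{cftp} agree in $W$. We consider two cases:
\begin{itemize}
\item the \emph{stationary case}: $d\ge1$ and $U=V=\RR^d$;
\item the \emph{planar window case}: $d=2$, $U=W$ and $V=\RR^2\setminus\omega^\oplus$, for any boundary pattern $\omega$.
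\end{itemize}
An operation is an arithmetic step, a comparison or the draw of a standard random variable.

\begin{thm}
\label{time}
\begin{enumerate}
\item[(i)] For every compact set $K\subset\cR$ there are $C,c>0$ such that, in both cases, for all $\theta\in K$, $L$, $\omega$ and $t$,
\begin{equation*}
\PP(T>t)\le C\,\nu(W)\,e^{-ct}.
\end{equation*}
The expected number of operations of Algorithm~\ref{cftp} is at most $C\nu(W)\log\nu(W)$.
\item[(ii)] If $\theta\in\cN$, then in the stationary case $\PP(T\le L^{1/4})\to0$ as $L\to\infty$.
\end{enumerate}
\end{thm}

Thus $\cR$ is exactly the set of parameters at which the stationary sampler needs logarithmically many sweeps. The passage from spatial to temporal mixing follows Martinelli and Olivieri~\cite{MO94}. The idea that a one-dimensional boundary cannot carry influence is due to Martinelli, Olivieri and Schonmann~\cite{MOS94}. Both papers treat lattice systems, so proofs for~\eqref{sweep} are included.

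\subsection{Exact auxiliary patterns for posterior sampling}

In Bayesian computation the parameter passed to the simulator is random, and a null set is almost never met.

\begin{cor}
\label{bayes}
Consider the planar window case. Let $\Theta\subset(0,\infty)^2$ be compact and let $M,\epsilon>0$. There is a constant $C$ with the following property. For every $W=Q_L$ and every random parameter $\theta$ with density at most $M$, the probability that $\theta\in\Theta$ and that Algorithm~\ref{cftp} at $\theta$ uses more than $C\nu(W)\log\nu(W)$ operations is at most $\epsilon$.
\end{cor}

Take a prior on $\Theta$ with bounded density. The corollary applies to prior draws, which are those used by rejection ABC. If the data are generated from the prior and the model, it also applies to a posterior draw, whose law averaged over the data is the prior. Finally, it applies to a random walk proposal from a posterior draw, with any step size, because convolution preserves the bound on the density. Hence, in equilibrium and with probability at least $1-\epsilon$, one iteration of the exact algorithms of~\cite{MPRB06,MGM06} obtains its auxiliary pattern in nearly linear time. For the ABC Shadow algorithm, Theorem~\ref{time} bounds the expected cost of every exact refreshment made in a given compact subset of $\cR$.

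\section{Conclusion and perspectives}

For the clustering area-interaction process, slow decay of the boundary influence, non-analyticity and slow exact simulation of the stationary process are confined to one closed null set of parameters. In the plane, the exact auxiliary patterns assumed in~\cite{MPRB06,MGM06,SPGM17} therefore have nearly linear cost at almost every parameter.

Several questions remain open. We do not prove that $\cN$ lies on the diagonal $z=w$. The constants are not explicit and may be large near $\cN$, which is why Corollary~\ref{bayes} bounds a probability and not a mean. For $d\ge3$, the finite window sampler could be slowed down by a transition on the faces of $W$, and this is not excluded here. Finally, the proofs rely on attraction, so they do not cover the repulsive range $\gamma<1$, the Strauss model or the Candy model.

\section*{Appendix: proof of the results}

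\subsection*{Proof of Proposition~\ref{swap}}

(i) Before the exclusion constraints are imposed, the four patterns are independent Poisson processes. Call a point positive if it belongs to $A$ or $B'$, and negative otherwise. Given the two superpositions, the signs are independent. In $D$, a point of $A\cup A'$ is positive with odds $z/z'$, and a point of $B\cup B'$ with odds $w'/w$. The constraints $B\cap A^\oplus=\emptyset$ and $B'\cap(A')^\oplus=\emptyset$ say exactly that the two ends of every edge have the same sign. Conditioning on this event gives the claim.

(ii) Apply (i) to $\rho_{U,V\cap Q}$ and $\rho_{U\cap Q,V}$, with $D=Q$. The quantity~\eqref{phiUV} is the expected sum of the signs of the points of $(A\cup A')\cap C_v$. Components contained in $Q$ have symmetric signs and contribute zero. All other components are positive, since $A'\cup B\subset Q$. \qed

\subsection*{Proof of Proposition~\ref{osss}}

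Let $\mu$ be the law of $\xi$, and cover $U\cup V'$ by $N$ cells. Let $S$ be a union of cells. By (P3), given $\xi_S=(\eta,\eta')$, the rest of $\xi$ has the law of
\begin{equation*}
\left(A^{U\setminus S,\,V\setminus\eta^\oplus},\ {B'}^{\,U'\setminus(\eta')^\oplus,\,V'\setminus S}\right).
\end{equation*}
Call a \emph{seed} an independent copy of the two families of streams. A seed can be used to fill one more cell, by restricting the above pair to that cell. By (P1), for a fixed seed the result increases with $(\eta,\eta')$.

Suppose that cells are filled one after another, each with a seed independent of the past and of the choice of that cell. Then the final pattern has law $\mu$. Indeed, the $\mu$-conditional expectation of any bounded function, given the cells filled so far, is a martingale.

Take independent seeds $X_1,\dots,X_N,Y_1,\dots,Y_N$. Run the exploration, filling the $j$-th revealed cell $C_{v_j}$ with $X_j$. Let $\tau$ be the number of revealed cells, and complete $v_1,\dots,v_\tau$ by listing the remaining cells in a fixed order. Both $v_j$ and the event $\{j\le\tau\}$ are determined by $X_1,\dots,X_{j-1}$.

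For $0\le t\le N$, build $\xi^t$ by filling the cells in this same order, using $X_j$ if $t<j\le\tau$ and $Y_j$ otherwise. Given $X_1,\dots,X_t$, the pattern $\xi^t$ has law $\mu$. In particular $\xi^N$ is independent of $f$. The pair $(f,\xi^0)$ has the law of $(f,\xi)$, and $\xi^t=\xi^{t-1}$ for $t>\tau$. Therefore
\begin{equation*}
\Cov(f,g)=\sum_{t=1}^N\EE\left[f\,\1\{t\le\tau\}\left(g(\xi^{t-1})-g(\xi^t)\right)\right].
\end{equation*}
Build $\zeta^t$ in the same way as $\xi^t$, except that the $t$-th cell is left empty. The patterns $\zeta^t$, $\xi^{t-1}$ and $\xi^t$ use the same seeds at all other steps. By monotonicity, $\zeta^t$ is contained in the other two. Hence
\begin{equation*}
f\left(g(\xi^{t-1})-g(\xi^t)\right)\le g(\xi^{t-1})-g(\zeta^t).
\end{equation*}
Condition on $X_1,\dots,X_{t-1}$. This fixes $v=v_t$ and the union $S$ of the first $t-1$ cells. The conditional mean of the right-hand side is
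\begin{equation*}
\mu\Big[\mu(g\,|\,\xi_S)-\mu(g\,|\,\xi_S,n_v=0)\Big]
=\mu\left[\frac{\Cov(g,\1\{n_v>0\}\,|\,\xi_S)}{\mu(n_v=0\,|\,\xi_S)}\right].
\end{equation*}
The numerator is nonnegative and the denominator is at least $e^{-z-w'}$. By (P2) and independence, increasing functions of $\xi$ are positively correlated. The conditional expectations of $g$ and $\1\{n_v>0\}$ given $\xi_S$ are increasing, and so is $n_v-\1\{n_v>0\}$. Thus
\begin{equation*}
\mu\left[\Cov(g,\1\{n_v>0\}\,|\,\xi_S)\right]\le\Cov(g,\1\{n_v>0\})\le\Cov(g,n_v).
\end{equation*}
The result follows because $\sum_t\PP(t\le\tau,\,v_t=v)=\delta_v$. \qed

\subsection*{Proof of Proposition~\ref{classical}}

For bounded $U$ and $V$, let $Z_{U,V}(h)$ be $e^{z\nu(U)+w\nu(V)}$ times the probability of the event on which $\rho_{U,V}$ is conditioned. This is the partition function. Its logarithmic derivative in $h$ is the mean of $\sum_v\sigma_v$. Both $Z_{Q_{n+1},Q_n}$ and $Z_{Q_n,Q_{n+1}}$ lie between $Z_{Q_n,Q_n}$ and $e^{(z+w)\nu(Q_{n+1}\setminus Q_n)}Z_{Q_n,Q_n}$.

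Let $m^-(h)\le m(h)$ be the mean of $\sigma_0$ under $\rho^-$. By (P1), for every cell of $Q_{n+1}$, the mean of $\sigma_v$ is at least $m$ under $\rho_{Q_{n+1},Q_n}$ and at most $m^-$ under $\rho_{Q_n,Q_{n+1}}$. So on any bounded interval $I$,
\begin{equation*}
\nu(Q_{n+1})\int_I(m-m^-)\,dh=O(n^{d-1}).
\end{equation*}
Hence $m=m^-$ almost everywhere. Both functions are nondecreasing, so they agree at every continuity point of $m$. At such a point the two limiting pairs are ordered and have the same mean, so they are equal.

Under $\rho_{Q_{n+1},Q_n}$ we have $\frac{d}{dh}\EE\sigma_0=\sum_v\Cov(\sigma_0,\sigma_v)$ and $|\EE\sigma_0|\le z+w$. The covariances are nonnegative and converge to those of $\rho^+$. Fatou's lemma gives $\int_I\chi_0\,dh<\infty$. \qed

\subsection*{Proof of Proposition~\ref{key}}

Write $\cG=\cG_{h_1,h_2}$ and $\xi=(A,B')$. Let $p_\infty$ be the intensity of the points of $A$ that lie in infinite components of $\cG$. It is enough to prove that $p_\infty=0$. Define
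\begin{align*}
f&=\1\{\text{an infinite component of $\cG$ has a vertex in }Q_{\ell+1}\},\\
g&=n_0(A)-z(h_2)\,\nu\left(C_0\setminus(B')^\oplus\right).
\end{align*}
The function $g$ is increasing in $\xi$ and depends only on $\xi$ in $Q_2$. By (P3), it is the conditional expectation of $n_0(A)-n_0(A')$ given $\xi$.

\emph{Step 1: lower bound for $\Cov(f,g)$.} By (P1), the negative graph $\cG(A',B)$ is stochastically contained in the wired graph of $Q_n$ with both parameters equal to $\theta(h_1)$. By Proposition~\ref{swap}(ii), the intensity of the points of $A'$ in its infinite components is at most $\phi_{\theta(h_1)}(n)$. This tends to zero by uniqueness. So there is no infinite negative component.

Split $n_0(A)-n_0(A')$ into the contributions of the infinite and of the finite components. The first contribution has mean $p_\infty$ and vanishes when $f=0$. For the second, condition on the four patterns outside $Q_n$ and apply Proposition~\ref{swap}(i) with $D=Q_{n-1}$. Every component contained in $D$ is positive with odds at least one, and its sign does not affect $f$. So the contribution of these components, multiplied by $f$, has nonnegative mean. Dominated convergence as $n\to\infty$ gives
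\begin{equation*}
\EE[fg]=\EE\left[f\left(n_0(A)-n_0(A')\right)\right]\ge p_\infty .
\end{equation*}
Every vertex of an infinite component is within distance one of a point of $A$ in that component. Hence $\EE f\le\nu(Q_{\ell+2})\,p_\infty$. By (P1), $0\le\EE g\le m(h_1)-m(h_2)$. Thus
\begin{equation}
\Cov(f,g)\ge p_\infty\left(1-(2\ell+4)^d[m(h_1)-m(h_2)]\right).
\label{lower}
\end{equation}

\emph{Step 2: exploration in a finite box.} For $n>\ell+1$, let $\cF_n$ be generated by $\xi$ outside $Q_n$. By (P3), the conditional law of $\xi$ in $Q_n$ has the form required in Proposition~\ref{osss}.

Given $\cF_n$, explore as follows. Call a known vertex active if it lies in an infinite component of the graph formed by the known vertices. As long as some unrevealed cell of $Q_n\setminus Q_\ell$ is a neighbour of a cell containing an active vertex, reveal the first such cell. At the end, all infinite components of the restriction of $\cG$ to $Q_\ell^c$ are known. This determines $f$: if an infinite self-avoiding path meets $Q_\ell$, the vertex that follows its last visit lies in $Q_{\ell+1}$.

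The cell $C_v$ can be revealed only on the event $R_v$ that an infinite component of $\cG$ meets $v+[-1,2)^d$. On that event, a point of $A$ in an infinite component lies in $v+[-2,3)^d$. So $\PP(R_v)\le5^dp_\infty$. Proposition~\ref{osss} gives
\begin{equation}
\EE\Cov(f,g|\cF_n)\le e^{z(h_1)+w(h_2)}\sum_{v\in Q_n\setminus Q_\ell}\EE\Big[\PP(R_v|\cF_n)\Cov(g,n_v(\xi)|\cF_n)\Big].
\label{finitebox}
\end{equation}

\emph{Step 3: the limit $n\to\infty$.} For every square integrable function $F$ of $\xi$, we have $\EE[F|\cF_n]\to\EE F$ in $L^2$. To see this, let $F$ be bounded, local and increasing. By (P1) and (P3), for large $n$ the variable $\EE[F|\cF_n]$ lies between the means of $F$ at $(A^{Q_n,\RR^d},{B'}^{\,\RR^d,Q_n})$ and at $(A^{\RR^d,Q_{n-1}},{B'}^{\,Q_{n-1},\RR^d})$. Both means tend to $\EE F$, by uniqueness at $h_1$ and $h_2$. Such functions span a dense subspace of $L^2$, which proves the claim.

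So the left-hand side of~\eqref{finitebox} tends to $\Cov(f,g)$, and the term of index $v$ tends to $\PP(R_v)\Cov(g,n_v(\xi))$. The variables $\EE[g|\cF_n]$ and $\EE[n_v(\xi)|\cF_n]$ are increasing in $\xi$. By (P2), the term of index $v$ is therefore nonnegative and at most
\begin{equation*}
\EE\Cov(g,n_v(\xi)|\cF_n)\le\Cov(g,n_v(\xi))=\Cov(n_0(A),n_v(A))-\Cov(n_0(A'),n_v(B')).
\end{equation*}
The four terms obtained by expanding $\Cov(\sigma_0,\sigma_v)$ are nonnegative by (P2). So the sum of the last expression over $v\notin Q_\ell$ is at most $\chi_\ell(h_1)+\chi_\ell(h_2)$, which is finite. Dominated convergence in~\eqref{finitebox} yields
\begin{equation}
\Cov(f,g)\le p_\infty\,5^d\,e^{z(h_1)+w(h_2)}\left[\chi_\ell(h_1)+\chi_\ell(h_2)\right].
\label{upper}
\end{equation}
Under~\eqref{criterion}, the inequalities~\eqref{lower} and~\eqref{upper} force $p_\infty=0$. \qed

\subsection*{Proof of Proposition~\ref{sharp}}

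Fix $h\in(h_2,h_1)$ and put $s_0=\min(h_1-h,h-h_2)$. Let $E_n$ be the event that a vertex in $Q_2$ is joined to a vertex outside $Q_n$. It depends only on the vertices in $Q_{n+1}$. For $n\ge3$ and $0\le s\le s_0$, let $\alpha_n(s)$ be the probability of $E_n$ in the wired graph of $Q_{2n}$, with $A$ at $\theta(h+s)$ and $B'$ at $\theta(h-s)$. Put $\alpha_0=\alpha_1=\alpha_2=1$ and $S_n=\sum_{i<n}\alpha_i$.

These functions are nondecreasing in $s$. For fixed $k\ge3$, (P1) and uniqueness show that $\limsup_n\alpha_n(s_0)$ is at most the probability of $E_k$ in $\cG_{h_1,h_2}$. Letting $k\to\infty$ gives $\alpha_n(s_0)\to0$.

\emph{Step 1: a differential inequality.} Restrict the four patterns to $Q_{2n+1}$. Differentiating their density and using (P2),
\begin{equation}
\alpha_n'=\Cov\left(\1_{E_n},\,n(A)-n(B)-n(A')+n(B')\right)\ge\sum_v\Cov(\1_{E_n},n_v(\xi)).
\label{russo}
\end{equation}
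Call $Q_{k+1}\setminus Q_k$ the shell $k$. For $1\le k\le n$, consider the following exploration. First reveal the cells of the shell $k$. Then keep revealing the cells of $Q_{n+1}$ that neighbour a cell containing a vertex known to be joined to that shell. A path realising $E_n$ meets the shell $k$, so this exploration determines $E_n$.

Suppose that $C_v\subset Q_{n+1}$ lies in the shell $k'\ne k$, and put $i=\lfloor(|k-k'|-1)/2\rfloor$. If $C_v$ is revealed, a vertex in $v+Q_2$ is joined to a vertex outside $v+Q_i$. Also $v+Q_{2i}\subset Q_{2n}$, because $2i\le n-1$. By the monotonicity of wired graphs, $C_v$ is revealed with probability at most $\alpha_i$. Each $i$ arises from at most four values of $k$. So the sum over $k$ of the probabilities of revealing $C_v$ is at most $1+4S_n\le5S_n$.

Apply Proposition~\ref{osss} with $f=g=\1_{E_n}$, sum over $k$ and use~\eqref{russo}. This gives $n\alpha_n(1-\alpha_n)\le CS_n\alpha_n'$. The factor $1-\alpha_n$ is bounded below by the probability that the streams at time $0$ miss $Q_2$. Hence, uniformly on $[0,s_0]$,
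\begin{equation}
\alpha_n'\ge c\,\frac{n}{S_n}\,\alpha_n,\qquad n\ge3 .
\label{diff}
\end{equation}

\emph{Step 2: integration, as in~\cite{DRT19}.} Since $\alpha_i/S_i\ge\log(S_{i+1}/S_i)$, the derivative of $\sum_{i=3}^n\alpha_i/i$ is at least $c\log(S_{n+1}/3)$. Integrating over $[3s_0/4,s_0]$ gives
\begin{equation*}
\frac{cs_0}{4}\log\frac{S_{n+1}(3s_0/4)}{3}\le\sum_{i=3}^n\frac{\alpha_i(s_0)}{i}=o(\log n).
\end{equation*}
So $S_n(3s_0/4)\le\sqrt n$ for large $n$. Integrating~\eqref{diff} over $[s_0/2,3s_0/4]$ gives $\alpha_n(s_0/2)\le Ce^{-c\sqrt n}$. Thus $S_n(s_0/2)$ is bounded. A last integration gives $\alpha_n(s_0/4)\le Ce^{-cn}$.

\emph{Step 3: a full neighbourhood.} Let $\theta=(z,w)$ satisfy $|\log(z/z(h))|\le s_0/4$ and $|\log(w/w(h))|\le s_0/4$. By (P1), the wired graph with both parameters equal to $\theta$ is contained in the graph defining $\alpha_n(s_0/4)$. Proposition~\ref{swap}(ii) and the Cauchy--Schwarz inequality give $\phi_\theta(2n)\le C\alpha_n(s_0/4)^{1/2}$. So $\theta(h)$ is regular. \qed

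\subsection*{Proof of Theorem~\ref{main}}

(i) The set $\cN$ is closed by definition. Fix $\lambda$ and $M>0$, and put $J=5^d\exp(2\lambda e^M)$. For $\ell\ge2$, let $H_\ell$ be the set of continuity points $h\in[-M,M]$ of $m$ such that $\chi_\ell(h)\le1/(4J)$. Every continuity point in $[-M,M]$ with $\chi_0(h)<\infty$ belongs to some $H_\ell$.

Let $h\in H_\ell$ be a limit of points of $H_\ell$ from both sides. Since $m$ is continuous at $h$, there are $h_2<h<h_1$ in $H_\ell$ with $(2\ell+4)^d[m(h_1)-m(h_2)]<1/2$. Then~\eqref{criterion} holds, and $\theta(h)$ is regular by Propositions~\ref{classical}, \ref{key} and~\ref{sharp}.

A subset of $\RR$ has only countably many points that are isolated on one side, and $m$ has only countably many discontinuities. Letting $M\to\infty$, we find that, apart from countably many values of $h$, the condition $\theta(h)\in\cN$ implies uniqueness and $\chi_0(h)=\infty$. By Proposition~\ref{classical}, such $h$ form a null set. Fubini's theorem in the variables $(\lambda,h)$ shows that $\cN$ is null.

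It remains to express $\chi_0=\infty$ in terms of $\YY=A$. The covariances being nonnegative, $\Var n(A\cap Q_n)/\nu(Q_n)$ has a limit in $[0,\infty]$. Suppose that it is finite. Put $G=\nu(Q_n\cap A^\oplus)$ and $H=2^dn(A\cap Q_{n+1})$. Both $H+G$ and $H-G$ increase with $A$, so $\Var G\le\Var H$ by (P2). Given $A$, the variable $n(B\cap Q_n)$ is Poisson with mean $w(\nu(Q_n)-G)$. Its variance is therefore $O(\nu(Q_n))$. Then the variance of $\sum_{v\in Q_n}\sigma_v$ is also $O(\nu(Q_n))$, which means that $\chi_0<\infty$.

(ii) Build the two patterns from the same streams. If $v+Q_{n+1}\subset W$, both lie between $A^{v+Q_n,\RR^d}$ and $A^{\RR^d,v+Q_n}$. So they differ in $C_v$ with probability at most $\phi_\theta(n)$. Sum over the cells of $D$, and cover $K$ by finitely many of the neighbourhoods in the definition of $\cR$.

(iii) We use the bound~\eqref{expa} in the stationary case, whose proof below does not rely on (iii). The argument combines Kesten's method~\cite{Kesten81} with a coarse graining of the dynamics, as Ott did for the Ising model~\cite{Ott20}.

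Fix $\theta_0=(z_0,w_0)\in\cR$ and a large integer $t$. By stationarity we may assume that $D\subset[0,t)^d$. For $i\in\ZZ^d$ and $k\ge0$, the block $(i,k)$ is the cube $tC_i$ at time $-kt$. Call it bad if the upper and lower chains started at time $-(k+1)t$ differ on it. This event depends only on the streams in the region $t(i+[-2,3)^d)\times(-(k+1)t,-kt]$. Its probability is at most $q=Ct^de^{-ct}$, uniformly for $\theta$ near $\theta_0$.

Inspect the block $(0,0)$. Whenever an inspected block $(i,k)$ is bad, inspect the $5^d$ blocks $(i',k+1)$ with $\|i'-i\|_\infty\le2$. Let $\cS$ be the set of inspected blocks. The number of possible values of $\cS$ of size $n$ is at most exponential in $n$, with a base depending only on $d$. If $\cS$ has size $n$, it contains at least $(n-1)/5^d$ bad blocks. Blocks whose indices $i$ agree modulo $5$ are independent. Hence, for a set $S$ of size $n$,
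\begin{equation*}
\PP(\cS=S)\le2^nq^{(n-1)/25^d}.
\end{equation*}
Moreover, $\cS$ reaches the level $k$ with probability at most $(5^dq)^k$. We can therefore fix $t$ such that, near $\theta_0$, the set $\cS$ is almost surely finite and
\begin{equation}
\sum_{\#S=n}\PP(\cS=S)^{1/4}\le Ce^{-n}.
\label{animals}
\end{equation}
The variable $F(\YY)\1\{\cS=S\}$ is a function of the streams in the regions attached to the blocks of $S$. The union of these regions has space-time volume $\nu_S\le5^dt^{d+1}\#S$. If $N_1$ and $N_2$ count the points of the two streams there, then for real $\theta$ near $\theta_0$,
\begin{equation*}
\EE_\theta F(\YY)=\sum_S\EE_{\theta_0}\left[F(\YY)\1\{\cS=S\}\Lambda_S\right],\quad
\Lambda_S=\Big(\frac z{z_0}\Big)^{N_1}\Big(\frac w{w_0}\Big)^{N_2}e^{-(z-z_0+w-w_0)\nu_S}.
\end{equation*}
Each term is an entire function of $(z,w)$. For complex $\theta$ within distance $\epsilon\le1$ of $\theta_0$, the Poisson generating function gives $\EE_{\theta_0}|\Lambda_S|^2\le e^{C\epsilon\nu_S}$. By H\"older's inequality with exponents $(4,4,2)$ and~\eqref{animals}, the series converges uniformly when $\epsilon$ is small. Its sum is analytic. \qed

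\subsection*{Proof of Theorem~\ref{time}}

(i) Let $\psi(\ell)$ be the supremum of~\eqref{phiUV} with $Q=v+Q_\ell$, over all $v$, all $\theta\in K$ and all pairs $(U,V)$ of the case considered.

\emph{Step 1: $\psi(\ell)\le Ce^{-c\sqrt\ell}$.} In the stationary case this follows from the definition of $\cR$. In the planar window case, $U=Q_L$ and $V\supset Q_{L-1}$. Let $\ell$ be large and put $k=\lfloor\sqrt\ell\rfloor$.

The \emph{depth} $j(u)$ of a cell $C_u\subset W$ is the largest $j\in\{0,\dots,k\}$ with $u+Q_j\subset Q_{L-1}$. Let $F_u$ be the event that, in the wired graph of $u+Q_{j(u)}$, a point of $A$ in $C_u$ is joined to a vertex outside that box. For depth zero, let $F_u$ be the event $n_u(\Pi_0)>0$. These events are all monotone in the same direction in each stream, and $F_u$ depends only on the streams in $u+Q_{k+1}$. By Proposition~\ref{swap}(ii), $\PP(F_u)\le Ce^{-cj(u)}$. Also $\PP(F_u)\le1-e^{-z}$, since $F_u$ requires a point of $\Pi_0$ in $C_u$.

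Suppose that a point of $A$ in $C_v$ is joined to $Q^c$ in the graph of Proposition~\ref{swap}(ii). Follow the points of $A$ along the path, up to the first one outside $v+Q_{\lfloor\ell/2\rfloor}$. They lie in $W$, and consecutive ones are within distance two. If $C_u$ contains one of them, then $u+Q_{j(u)}\subset Q\cap U\cap V$. So the graph is contained in the wired graph of that box, and $F_u$ occurs.

The probability that $F_u$ occurs for some cell of depth $k$ in $Q$ is at most $C\ell^2e^{-ck}$. Otherwise all these points lie in cells of depth less than $k$. They travel at least $\lfloor\ell/2\rfloor-1$ inside $W$ in one of the four coordinate directions. For each direction in which this is possible, fix at least $c\sqrt\ell$ strips of cells, of width two and perpendicular to that direction, which must be crossed. Choose them at distance at least $2k+4$ from each other and from the two sides of $W$ parallel to them. Every such strip must contain a cell of depth less than $k$ for which $F_u$ occurs.

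In one strip, each depth less than $k$ is taken by at most six cells. By the Harris inequality, the probability that none of the corresponding events occurs is at least
\begin{equation*}
\prod_{j\ge0}\max\left(e^{-z},\,1-Ce^{-cj}\right)^6,
\end{equation*}
which is bounded away from zero on $K$. Different strips are independent. So the connection has probability at most $Ce^{-c\sqrt\ell}$. Proposition~\ref{swap}(ii) and the Cauchy--Schwarz inequality complete the step.

\emph{Step 2: decay in time.} Let $a(t)$ be the supremum, over the same $v$, $\theta$, $U$ and $V$, of the expected number of points in $C_v$ on which the upper and lower chains differ after $t$ sweeps. This sequence is nonincreasing. We claim that
\begin{equation}
a(t)\le Ce^{-ct}.
\label{expa}
\end{equation}
Let $Q=v+Q_\ell$. The upper chain lies below the upper chain of $(U,V\cap Q)$, and the lower chain lies above the lower chain of $(U\cap Q,V)$. These two chains reach their stationary versions as soon as the relevant stream misses $Q$. Hence $\limsup_ta(t)\le\psi(\ell)$ for every $\ell$, so $a(t)\to0$.

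Now start the upper and lower chains at time $-2t$. At time $-t$ they differ in $v+Q_{\ell+2}$ with probability at most $(2\ell+4)^da(t)$. On this event, bound them by the extreme chains restarted at time $-t$, which are independent of the event.

On the complementary event, at time $-t$ and inside $v+Q_{\ell+2}$, both chains lie between the stationary chains of $(U\cap Q,V)$ and $(U,V\cap Q)$. Indeed, the upper chain is always above the first of these and the lower chain is always below the second. For these two pairs of sets, the later values of $A$ depend on $A_{-t}$ only through its restriction to $v+Q_{\ell+2}$. By monotonicity, both chains lie between $A^{U\cap Q,V}$ and $A^{U,V\cap Q}$ at time $0$. Therefore
\begin{equation}
a(2t)\le(2\ell+4)^da(t)^2+\psi(\ell).
\label{rec1}
\end{equation}
A sweep has range two. So agreement at time $-t$ in the $(4t+1)^d$ cells around $C_v$ forces agreement in $C_v$ at time $0$. This gives $a(2t)\le(5t)^da(t)^2$, that is,
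\begin{equation}
b(2t)\le b(t)^2\qquad\text{for } b(t)=(10t)^da(t).
\label{rec2}
\end{equation}
In~\eqref{rec1}, choose $\ell$ of order $\log^2(1/a(t))$ such that $\psi(\ell)\le a(t)^2$. Then $a(2t)\le a(t)^{3/2}$ for all large $t$. So $a(2^jt_0)\le\exp[-(3/2)^j]$ for some $t_0$ and all $j$, and $b(t_1)<1$ for some $t_1$. Iterating~\eqref{rec2} from $t_1$ and using monotonicity proves~\eqref{expa}.

\emph{Step 3: cost.} Summing~\eqref{expa} over the cells of $W$ gives the bound on $\PP(T>t)$. If points are stored by cell, a sweep only compares points in neighbouring cells. So the round of Algorithm~\ref{cftp} with $t=2^j$ has a cost whose $L^2$ norm is at most $C2^j(L+2^j)^d$. By the Cauchy--Schwarz inequality, the expected total cost is at most
\begin{equation*}
C\sum_{j\ge0}2^j(L+2^j)^d\,\PP(T>2^{j-1})^{1/2}\le C\nu(W)\log\nu(W).
\end{equation*}

(ii) Define $a_\theta(t)$ and $b_\theta(t)$ as above, for a single parameter and in the stationary case. The proof of~\eqref{rec2} did not use regularity, and $b_\theta(t)$ is continuous in $\theta$ for fixed $t$. Moreover $\phi_\theta(2t+1)\le a_\theta(t)$, because the last $t$ sweeps affecting $C_0$ take place inside $Q_{2t+1}$. So if $b_\theta(t)<1$ for some $t$, then $\theta$ is regular.

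For $\theta\in\cN$ it follows that $a_\theta(t)\ge(10t)^{-d}$ for all $t$. By the Cauchy--Schwarz inequality, the chains differ in a given cell with probability at least $ct^{-2d}$. Cells spaced $4t+1$ apart give independent events. Hence $\PP(T\le t)\le\exp(-cL^dt^{-3d})$ for $t\le L$. This tends to zero for $t=\lfloor L^{1/4}\rfloor$. \qed

\subsection*{Proof of Corollary~\ref{bayes}}

By Theorem~\ref{main}(i), there is a compact set $K\subset\Theta\cap\cR$ such that $\Theta\setminus K$ has measure at most $\epsilon/(2M)$. So $\theta\in\Theta\setminus K$ has probability at most $\epsilon/2$. For $\theta\in K$, apply Theorem~\ref{time}(i) and Markov's inequality. \qed

\end{document}
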